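# A Short Proof of the Causal Bounds for POMDPs with Confounded Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that watches a better-informed agent cannot, in general, identify the effects of its own actions, but it can bound them. Gasse, Grasset, Gaudron and Oudeyer proved such bounds for latent-variable models of POMDPs, at every horizon and for any interventional dataset. We give a short proof of their theorem at full strength. We subtract a fixed multiple of the confounded transition model from the causal one. Along the history of interest, this difference splits at each step into non-negative parts, so it stays between zero and its initial value. These two inequalities are exactly the two bounds. The proof needs no counterfactual variables, no decomposition over alternative action sequences and no summation over time.

## 1 Introduction

Watching someone else act is an inexpensive way to learn about an environment. It can also mislead, since that person may be reacting to things the observer cannot see. Even so, the observer learns something: an outcome that often occurs together with an action cannot become arbitrarily rare when the action is imposed.

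Gasse et al. [1] made this precise for model-based reinforcement learning in partially observable Markov decision processes (POMDPs). They fit a single latent model to confounded observational data and to interventional data. Their Theorem 1 places the resulting causal transition model between two bounds that depend only on the observational distribution. The lower bound is easy, and most of the work goes into the upper one. Does the upper bound need a separate calculation?

We show that it does not. The proof has two steps:

1. Erasing the action probabilities from the likelihood of a history cannot decrease it (Proposition 1). This is the familiar reason for the lower bound.
2. When the product of the observed action probabilities is frozen at its final value, the gap between the two models is non-negative and non-increasing in time. This gives both bounds together (Theorem 1), and is where the simplification lies.

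## 2 Background

### 2.1 Notation

We keep the notation of [1]. All variables are discrete. The environment has hidden states $s_t\in\mathcal S$, observations $o_t\in\mathcal O$, actions $a_t\in\mathcal A$ and a finite horizon $H$. A history is $h_t=(o_0,a_0,\dots,o_t)$, and a trajectory is $\tau=h_H$. Empty products equal $1$.

The true distribution $p$ has two regimes with the same dynamics. In the observational regime, $i=0$, an action may depend on the history and the hidden state. In the interventional regime, $i=1$, it depends on the history alone.

### 2.2 The augmented model

A model $q$ in the family $\mathcal Q$ of [1] has latent states $z_t\in\mathcal Z$. It consists of a regime distribution $q(i)$ and of probability tables that define

$$
q(h_t|i)=\sum_{z_0,\dots,z_t} q(z_0)\,q(o_0|z_0)\prod_{k<t} q(a_k|h_k,z_k,i)\,q(z_{k+1}|z_k,a_k)\,q(o_{k+1}|z_{k+1}), \tag{1}
$$

subject to $q(a_k|h_k,z_k,i=1)=q(a_k|h_k,i=1)$. Equation (1) is the definition for $t=H$. It follows for smaller $t$ by summing out the later variables, last one first.

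The causal transition model $q(o_{t+1}|h_t,a_t,i=1)$ is computed in [1] by a forward algorithm that never reads the policy of regime $1$. Its output is the ordinary conditional probability under any strictly positive choice of that policy (Appendix A.1). We therefore take that policy to be strictly positive when evaluating the transition model. By (1), every history possible in regime $0$ is then possible in regime $1$, so all conditional probabilities used below are defined.

**Guiding example.** We use a two-round version of the door problem of [1]. A hidden light is red with probability $0.6$ and green otherwise, and it keeps its colour for both rounds. In each round, button A opens the door exactly when the light is red. An expert who sees the light presses A with probability $0.9$ under red and $0.4$ under green. What do the expert's records imply about the chance that pressing A twice opens the door twice?

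## 3 Bounding the causal transition model

### 3.1 Problem statement

Given datasets $\mathcal D_{obs}$ and $\mathcal D_{int}$ from the two regimes, the estimator of [1] is

$$
\hat q\in\arg\max_{q\in\mathcal Q}\sum_{(\tau,i)\in\mathcal D_{obs}\cup\mathcal D_{int}}\log q(\tau,i). \tag{2}
$$

In [1], the hypothesis $|\mathcal D_{obs}|\to\infty$ stands for the limiting situation in which the observational distribution is fitted exactly:

$$
\hat q(\tau|i=0)=p(\tau|i=0)\quad\text{for all }\tau. \tag{3}
$$

We prove the bounds for every $\hat q\in\mathcal Q$ satisfying (3), and hence for any $\mathcal D_{int}$. The passage to the limit, which is asserted in [1], is treated in Corollary 1.

### 3.2 Theoretical guarantees

We begin by comparing the two regimes on a single history.

**Proposition 1.** *Let $q\in\mathcal Q$ and $q(h_{t-1},a_{t-1}|i=0)>0$. Then, for every $o_t$,*

$$
\prod_{k<t}q(o_{k+1}|h_k,a_k,i=1)\;\ge\;q(h_t|o_0,i=0).
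$$

*Proof.* Divide (1) by $q(o_0)$, which is the same in both regimes, and expand the left side by the chain rule:

$$
\prod_{k<t}q(a_k|h_k,i)\,q(o_{k+1}|h_k,a_k,i)=\sum_{z_0,\dots,z_t}q(z_0|o_0)\prod_{k<t}q(a_k|h_k,z_k,i)\,q(z_{k+1}|z_k,a_k)\,q(o_{k+1}|z_{k+1}).
$$

For $i=1$ the action factors on the two sides cancel. So the product in the proposition equals this sum with its action factors erased. For $i=0$ the sum equals $q(h_t|o_0,i=0)$, and erasing factors that lie in $[0,1]$ cannot decrease it. ∎

We can now prove the main theorem of [1].

**Theorem 1** (Gasse et al.). *Let $\hat q\in\mathcal Q$ satisfy (3). For every $1\le T\le H$ and every $h_T$ with $p(h_{T-1},a_{T-1},i=0)>0$,*

$$
\prod_{t=0}^{T-1}\hat q(o_{t+1}|h_t,a_t,i=1)\;\ge\;\prod_{t=0}^{T-1}p(a_t|h_t,i=0)\,p(o_{t+1}|h_t,a_t,i=0),
$$

$$
\prod_{t=0}^{T-1}\hat q(o_{t+1}|h_t,a_t,i=1)\;\le\;\prod_{t=0}^{T-1}p(a_t|h_t,i=0)\,p(o_{t+1}|h_t,a_t,i=0)+1-\prod_{t=0}^{T-1}p(a_t|h_t,i=0).
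$$

*Proof.* Fix $h_T$, and with it the constant $c=\prod_{t<T}p(a_t|h_t,i=0)$. For a history $h$, let $u(h)$ be the product of the causal transition probabilities $\hat q(\cdot|\cdot,\cdot,i=1)$ along $h$. Let $v(h)$ be the product of the confounded ones, $p(\cdot|\cdot,\cdot,i=0)$. Put

$$
g(h)=u(h)-c\,v(h).
$$

The theorem says that $0\le g(h_T)\le 1-c$.

Let $t<T$ and $h=(h_t,a_t,o)$, where $o$ is any observation. Proposition 1, together with (3) and the chain rule, gives

$$
u(h)\;\ge\;p(h|o_0,i=0)\;=\;v(h)\prod_{k\le t}p(a_k|h_k,i=0)\;\ge\;c\,v(h).
$$

Thus the numbers $g(h_t,a_t,o)$, for $o\in\mathcal O$, are non-negative. They add up to $g(h_t)$, because both transition models sum to one over $o$. One of them is $g(h_{t+1})$. Hence

$$
0\le g(h_T)\le g(h_{T-1})\le\dots\le g(h_0)=1-c. \qquad ∎
$$

For completeness, we also state the result for a sequence of estimators trained on growing samples. The condition $|\mathcal Z|\ge|\mathcal S|$ is the one used in [1] to ensure that $p\in\mathcal Q$.

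**Corollary 1.** *Suppose that $|\mathcal Z|\ge|\mathcal S|$ and that $p(\tau|i=0)$ has finite entropy, which is automatic when $\mathcal O$ and $\mathcal A$ are finite. Fix any finite $\mathcal D_{int}$. Let $\hat q_n$ solve (2) when $\mathcal D_{obs}$ consists of the first $n$ terms of an i.i.d. sequence from $p(\tau|i=0)$. Then, almost surely, for every $h_T$ as in Theorem 1, every limit point of $\prod_{t<T}\hat q_n(o_{t+1}|h_t,a_t,i=1)$ satisfies both bounds.*

*Proof.* See Appendix A.2. ∎

**Guiding example.** Take the history (A, open, A, open) and $\hat q=p$. The expert first presses A with probability $0.7$. After the door opens, the expert presses A again with probability $0.9$, so $c=0.63$. The initial gap $0.37$ splits into $0.114$ for "open" and $0.256$ for "closed". In the second round, $0.114$ splits into $0.114$ and $0$. The theorem gives the interval $[0.486,\,0.856]$, which contains the true value $0.6=0.486+0.114$.

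## 4 Related work

Theorem 1 is due to Gasse et al. [1]. Their proof unrolls the latent filter and inserts a sum over all alternative action sequences. It then splits that sum by the first differing action, bounds each piece and telescopes the result. Proposition 1 is their lower bound, proved here by cancelling the action factors directly. The rest of their calculation is replaced by the monotonicity of $g$. The same authors later published a journal article on this method [2], whose proof we have not examined.

For $T=1$ the theorem is the natural bound of Robins [3] and Manski [4]. In that case it is classical to obtain the upper bound by applying the lower bound to the other outcomes, and we borrow this idea. Applying it once to whole trajectories gives the usual longitudinal bound [5, Section 4.3], whose width is $1-p(a_0,\dots,a_{T-1}|o_0,i=0)$ instead of $1-c$. That does not prove Theorem 1: in the guiding example it gives the upper bound $0.936$ instead of $0.856$.

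The closest argument is that of Zhang and Bareinboim [6] for dynamic treatment regimes; see also [7, Section 5.3]. The idea of following a gap between interventional and observational probabilities through time is theirs. We recall their key inequality from memory, and our proof does not rely on it. With $c_t=\prod_{k<t}p(a_k|h_k,i=0)$, it reads

$$
u(h_{t+1})-c_{t+1}v(h_{t+1})\;\le\;u(h_t)-c_{t+1}v(h_t), \tag{4}
$$

and they derive it using counterfactual variables. The right side of (4) differs from the previous gap $u(h_t)-c_tv(h_t)$, so iteration leaves a remainder at each step:

$$
u(h_T)-c_Tv(h_T)\;\le\;\sum_{t<T}(c_t-c_{t+1})\,v(h_t). \tag{5}
$$

Bounding each $v(h_t)$ by $1$ and telescoping then gives the upper bound of Theorem 1. This is the shortest route we know from earlier results. Holding the coefficient at $c_T$ throughout removes the remainders, their estimation and the telescoping. The sharper bound (5) remains available in the present model, since the last link $g(h_T)\le g(h_{T-1})$ of our chain is exactly (4) with $t=T-1$.

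Cornish et al. [8] obtain related longitudinal bounds from potential outcomes and the first time the observed actions depart from the prescribed ones. Alvarez and Ferrando [9] obtain sharp bounds by backward induction when each confounder acts for one step only. That assumption excludes the persistent hidden state allowed here.

## 5 Discussion

The latent structure enters the proof only through Proposition 1. Everything after it uses the chain rule and the fact that probabilities are non-negative and sum to one. The argument therefore applies unchanged when the shared tables and the observed agent's policy depend on the entire latent and observed past. The bounds themselves are not new. Our contribution is to exhibit them as the two ends of a single monotone sequence.

## References

[1] M. Gasse, D. Grasset, G. Gaudron and P.-Y. Oudeyer. Causal reinforcement learning using observational and interventional data. arXiv:2106.14421, 2021.

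[2] M. Gasse, D. Grasset, G. Gaudron and P.-Y. Oudeyer. Using confounded data in latent model-based reinforcement learning. *Transactions on Machine Learning Research*, 2023.

[3] J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

[4] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

[5] V. G. Honavar, N. Zhang and Z. Liu. Bounding causal effects under minimal assumptions: a tutorial. arXiv:2612.23766, 2026.

[6] J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. In *NeurIPS*, 2019.

[7] E. Bareinboim, J. Zhang and S. Lee. An introduction to causal reinforcement learning. arXiv:2606.24160, 2026.

[8] R. Cornish, M. F. Taufiq, A. Doucet and C. Holmes. Causal falsification of digital twins. arXiv:2301.07210, 2023.

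[9] A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

## A Appendix

### A.1 The forward algorithm

The algorithm of [1] starts from $b_0(z)=q(z_0=z|o_0)$. At time $t$ it forms

$$
m_t(z',o)=\sum_z b_t(z)\,q(z'|z,a_t)\,q(o|z').
$$

It outputs $\sum_{z'}m_t(z',o)$ as the probability of the next observation $o$, and normalizes $m_t(\cdot,o_{t+1})$ to obtain $b_{t+1}$. No policy table appears.

Now give regime $1$ any strictly positive policy $q(a_t|h_t,i=1)$. This factor does not depend on $z_t$, so conditioning on $a_t$ leaves the posterior of $z_t$ unchanged. By induction, $b_t=q(z_t|h_t,i=1)$ and $m_t=q(z_{t+1},o_{t+1}|h_t,a_t,i=1)$ on every possible history. The output is therefore the conditional probability used in Section 2.2.

### A.2 Proof of Corollary 1

This is the standard consistency argument for maximum likelihood. Write $p_0(\tau)=p(\tau|i=0)$, let $E$ be its entropy, and let $f_n$ be the empirical distribution of $\mathcal D_{obs}$. By the strong law of large numbers, almost surely $f_n\to p_0$ pointwise and $-\sum_\tau f_n(\tau)\log p_0(\tau)\to E$. We work on this event.

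Since $q(i)$ is a separate parameter, the tables of $\hat q_n$ minimize

$$
\ell_n(q)=-\sum_\tau f_n(\tau)\log q(\tau|i=0)-\frac1n\sum_{\tau\in\mathcal D_{int}}\log q(\tau|i=1).
$$

Represent $p$ in $\mathcal Q$, using $|\mathcal Z|\ge|\mathcal S|$. Mix each of its tables with a strictly positive table of the same form, giving the latter weight $\varepsilon\in(0,1)$. The resulting model $r\in\mathcal Q$ gives every trajectory positive probability. Each term of (1) has $3H+2$ factors when $t=H$, so $r(\tau|i=0)\ge(1-\varepsilon)^{3H+2}p_0(\tau)$. Therefore

$$
-\sum_\tau f_n(\tau)\log\hat q_n(\tau|i=0)\;\le\;\ell_n(\hat q_n)\;\le\;\ell_n(r)\;\le\;E-(3H+2)\log(1-\varepsilon)+o(1).
$$

Every subsequence of $\hat q_n(\cdot|i=0)$ has a further subsequence that converges pointwise to some $\mu\ge0$ with $\sum_\tau\mu(\tau)\le1$. Fatou's lemma, followed by $\varepsilon\to0$, gives $-\sum_\tau p_0(\tau)\log\mu(\tau)\le E$. Summing over the support of $p_0$ and using $\log x\le x-1$, we get

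$$
0\;\le\;\sum_\tau p_0(\tau)\log\frac{\mu(\tau)}{p_0(\tau)}\;\le\;\sum_\tau\bigl(\mu(\tau)-p_0(\tau)\bigr)\;\le\;0.
$$

Equality forces $\mu=p_0$. Hence $\hat q_n(\cdot|i=0)\to p_0$ pointwise, and so in total variation by Scheffé's lemma.

The proof of Theorem 1 uses $p$ only through (3), so it applies with $\hat q_n$ in the roles of both $\hat q$ and $p$. The required condition $\hat q_n(h_{T-1},a_{T-1}|i=0)>0$ holds for all large $n$. The resulting bounds are polynomials in finitely many regime-$0$ conditional probabilities, whose conditioning events have positive probability under $p_0$. They therefore converge to the bounds of Theorem 1. ∎
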